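# Nonparametric Change Detection with Dependent Sensor Reports

Claude

*Autonomous unpublished manuscript*

***Abstract*— He, Ben-David and Tong bounded the error probabilities of two change detectors built on a class of VC-dimension $d$, assuming i.i.d. reports. We remove that assumption. If reading any $k$ reports shifts the distributions of the others by at most $\gamma k$ in total, the $\mathcal A$-distance detector with threshold $\epsilon$ has false alarm exponent at least $(1-2\epsilon)\epsilon^2/(1+2\gamma)$, and a miss bound of the same kind that is free of $d$. No detector improves both leading constants. Under Dobrushin's condition with coefficient $\alpha$, we also treat the relative $\mathcal A$-distance, and we obtain the uniform convergence rate $\sqrt{d/((1-\alpha)n)}$ with no logarithmic factor. For $\alpha\ge1/2$, the resulting sample size is optimal among all detectors for every class with $d\ge2$. The proofs replace symmetrization by a decoupling inequality.**

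***Index Terms*— Change detection, error exponents, Vapnik-Chervonenkis theory, dependent data, Dobrushin's condition.**

## I. Introduction

A fusion center collects the locations of $n$ alarmed sensors on each of two occasions. It must decide whether their distribution has changed on some region in a class $\mathcal A$. He, Ben-David and Tong [1] compare the empirical $\mathcal A$-distance $d_{\mathcal A}$, or its relative version $\phi_{\mathcal A}$, with a threshold $\epsilon$. For a class of VC-dimension $d$, their main result [1, Theorem 3.1] is

$$P_F(\delta_{d_{\mathcal A}})\le 8(2n+1)^de^{-n\epsilon^2/32},\qquad P_M(\delta_{d_{\mathcal A}})\le 8(2n+1)^de^{-n(d_{\mathcal A}-\epsilon)^2/32},\tag{1}$$

$$P_F(\delta_{\phi_{\mathcal A}})\le 2(2n+1)^de^{-n\epsilon^2/4},\qquad P_M(\delta_{\phi_{\mathcal A}})\le 16(2n+1)^de^{-n(\phi_{\mathcal A}-\epsilon)^2/16}.\tag{2}$$

These bounds require each collection to be i.i.d. and the two collections to be independent. In a network, however, one event may trigger several sensors, reports may suppress or duplicate one another, and a sensor may report on both occasions. Such dependence need not follow a time order or a sparse graph.

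Independence matters in the proof. The symmetrization argument of [2] swaps individual points between two samples, and this alters the law of dependent data. Concentration for each fixed region does not by itself repair the argument. A member of $\mathcal A$ can differ from its approximation in a finite net by a set of tiny probability, and one must show that none of these sets captures many reports.

### A. Summary of Results

We keep the detectors of [1], so the search algorithms given there still apply.

Theorem 3.1 extends (1) to arbitrary joint laws, in terms of a single number $\gamma$ that we call the influence. Independent reports have $\gamma=0$. In that case the exponents are 32 times those in (1), and the miss bound has no prefactor.

Theorem 3.2 concerns fields satisfying Dobrushin's condition. It replaces the polynomial factor in (1) by $e^d$, and it extends both bounds in (2).

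Theorem 3.3 gives converses valid for all detectors. In particular, a logarithmic factor in the sample size is necessary under bounded influence, although it is absent under Dobrushin's condition.

### B. Related Work and Organization

The two distances go back to [1], [3]. For i.i.d. data, sharp exponents and logarithm-free uniform bounds are classical [4], [5], and the constants in relative deviation bounds were recently improved in [6]. Optimal two-sample exponents for i.i.d. data are studied in [7], [8]. Our contribution concerns the dependent case.

Uniform bounds for mixing sequences [9] and for dependency graphs [10] split the data into nearly or exactly independent parts. Under Dobrushin-type conditions, concentration about the mean is known [11], [12], but it does not bound the mean of a supremum.

The closest work is that of Dagan, Daskalakis, Dikkala and Jayanti [13]. They prove learnability under Dobrushin's condition through sample compression. Their uniform convergence bounds use a stronger condition on logarithmic influences, which restricts likelihood ratios. To our knowledge, the optimal uniform rate under Dobrushin's condition alone, and exponential uniform bounds under bounded influence, are new.

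Several ingredients are borrowed. Bounding a single count through its moments is the method of [14], [15]. An enlarged auxiliary sample appears in [4]. The variance and concavity arguments in Proposition 4.3 follow the theory of spectral and entropic independence [16], [17]. The random class in Theorem 3.3(c) is modeled on the $\epsilon$-net lower bound of [18].

Section II gives the model and Section III the theorems. Section IV develops the decoupling inequality. The Appendix proves the theorems.

## II. The Problem Statement

### A. The Model

The reports $X_1,\dots,X_M$, $M=2n$, take values in a standard Borel space $X$ and have marginal laws $\mu_1,\dots,\mu_M$. The first $n$ form collection 1 and the rest form collection 2. Let $S_k(A)$ be the fraction of collection $k$ lying in $A$, and let $P_k=\mathsf ES_k$. The null hypothesis $\mathcal H_0$ is that $P_1(A)=P_2(A)$ for all $A\in\mathcal A$.

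The class $\mathcal A$ has VC-dimension $1\le d<\infty$. For measurability we take it to be countable. The results extend to pointwise limits of its members, which covers disks, rectangles and stripes.

We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$ and $\operatorname{osc}f=\sup f-\inf f$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Dependence Measures

**Influence.** The reports have *influence at most $\gamma$* if, for every $I\subseteq[M]$, almost surely

$$\sum_{i\notin I}\|\mathcal L(X_i\mid X_I)-\mu_i\|\le\gamma|I|.\tag{3}$$

For example, a dependency graph of maximum degree $k$ gives $\gamma\le k$. Sampling without replacement from $K$ sensors gives $\gamma\le M/K$.

**Dobrushin's condition.** Fix versions of the conditional law of each $X_i$ given all other reports. Let $G_{ij}$ be the largest total variation change in this law caused by altering report $j$ alone, with $G_{ii}=0$. The *row condition* with coefficient $\alpha<1$ requires all row sums of $G$ to be at most $\alpha$. The *column condition* requires the same of the column sums. They coincide when $G$ is symmetric.

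Under either condition, put $D=\sum_{k\ge1}G^k$. Dobrushin's comparison theorem [19, Theorem 8.20] gives, for $i\notin I$ and suitable versions of the conditional laws,

$$\|\mathcal L(X_i\mid X_I=x_I)-\mathcal L(X_i\mid X_I=x_I')\|\le\sum_{j\in I}D_{ij}.\tag{4}$$

The row sums, respectively column sums, of $D$ are at most $\alpha/(1-\alpha)$. Hence the column condition implies (3) with $\gamma=\alpha/(1-\alpha)$.

A useful example is the Pólya urn with weight $a$ and base law $P$. Given the other reports, $X_i$ has law proportional to $aP$ plus a unit mass at each of them, so $G_{ij}\le 1/(a+M-1)$. Its dependency graph is complete, and for nonatomic $P$ its conditional laws are not mutually absolutely continuous.

### C. Distance Measures and Detectors

Following [1], with $0/0=0$, let

$$d_{\mathcal A}(P_1,P_2)=\sup_{A\in\mathcal A}|P_1(A)-P_2(A)|,\qquad \phi_{\mathcal A}(P_1,P_2)=\sup_{A\in\mathcal A}\frac{|P_1(A)-P_2(A)|}{\sqrt{(P_1(A)+P_2(A))/2}}.$$

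The detector $\delta_{d_{\mathcal A}}$ declares a change when $d_{\mathcal A}(S_1,S_2)>\epsilon$, where $0<\epsilon<1$. The detector $\delta_{\phi_{\mathcal A}}$ does so when $\phi_{\mathcal A}(S_1,S_2)>\epsilon$, where $0<\epsilon<\sqrt2$. Distances without arguments are evaluated at $(P_1,P_2)$. Each miss bound assumes that the relevant distance exceeds $\epsilon$.

## III. Performance Guarantee

*Theorem 3.1 (Error Exponents under Bounded Influence):* Suppose the reports have influence at most $\gamma$. Put

$$\kappa=1+2\gamma,\qquad h_\gamma(z)=\frac{z^2}{1+2\gamma(1+2z)}.$$

Then

$$P_F(\delta_{d_{\mathcal A}})\le2\Big(7+\frac{63\,n\epsilon}{\kappa d}\Big)^{2d}e^{-nh_\gamma(\epsilon)},\tag{5}$$

$$P_M(\delta_{d_{\mathcal A}})\le e^{-nh_\gamma(d_{\mathcal A}-\epsilon)}.\tag{6}$$

*Proof:* See Appendix A.

At $\gamma=0$ this theorem implies (1). Indeed, if the false alarm bound in (1) is below one, then $n>66$ and $7+63n\le(2n+1)^2$. The right side of (5) is then at most the fourth power of that bound.

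The theorem also determines a sample size. To detect a change of size $\Delta\le1/2$ with both errors at most $\beta$, set $\epsilon=\Delta/2$ and take

$$n\ge C\kappa\,\frac{d\log(1/\Delta)+\log(1/\beta)}{\Delta^2}.\tag{7}$$

*Theorem 3.2 (Dobrushin Fields):* Let $0\le\alpha<1$, $\tau=(1+6\alpha)/(1-\alpha)$ and $m=n/\tau$.

(a) Under either the row or the column condition, $\mathsf E\,d_{\mathcal A}(S_k,P_k)\le C\sqrt{d/m}$ for $k=1,2$, and

$$P_F(\delta_{d_{\mathcal A}})\le e^{d-cm\epsilon^2},\qquad P_M(\delta_{d_{\mathcal A}})\le e^{-m(d_{\mathcal A}-\epsilon)^2/8}.\tag{8}$$

(b) Under the column condition,

$$P_F(\delta_{\phi_{\mathcal A}})\le\big[C(1+m/d)\big]^{2d+1}e^{-m\epsilon^2/4},\qquad P_M(\delta_{\phi_{\mathcal A}})\le e^{-m(\phi_{\mathcal A}-\epsilon)^2/4}.\tag{9}$$

*Proof:* See Appendix B.

Part (a) reduces the sufficient sample size to

$$n\ge C\,\frac{d+\log(1/\beta)}{(1-\alpha)\Delta^2}.\tag{10}$$

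At $\alpha=0$, part (b) has the false alarm exponent of (2), although with a larger polynomial factor. Its miss exponent is four times that of (2), with no prefactor.

For the converses, consider any detector, possibly randomized. Within a stated family of joint laws, let $P_F^*$ be its worst false alarm probability, and let $P_M^*$ be its worst miss probability subject to $d_{\mathcal A}\ge\Delta$.

*Theorem 3.3 (Converses):*

(a) Fix $\mathcal A$, $\gamma\ge0$ and $0<\epsilon<\Delta<1$. Over laws of influence at most $\gamma$, at least one of the following holds:

$$P_F^*\ge\exp\Big(-\frac{n\epsilon^2}{(1-\Delta)\kappa}-o(n)\Big),\qquad P_M^*\ge\exp\Big(-\frac{n(\Delta-\epsilon)^2}{(1-\Delta)\kappa}-o(n)\Big).$$

(b) Let $\mathcal A$ be any class with $d\ge2$, let $\alpha\ge1/2$, and let $\Delta,\beta\le c$. Over laws satisfying both the row and the column condition, $P_F^*,P_M^*\le\beta$ requires

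$$n\ge c\,\frac{d+\log(1/\beta)}{(1-\alpha)\Delta^2}.$$

(c) For $d\ge18$ and $\Delta\le c$, there is a class of VC-dimension at most $d$ with the following property. Over laws of influence at most $\gamma$, we have $P_F^*+P_M^*\ge1$ whenever $n\le c\gamma d\log(1/\Delta)/\Delta^2$.

*Proof:* See Appendix C.

Part (a) shows that the pair of exponents in Theorem 3.1 is optimal up to a factor $1+O(\Delta)$, for every $\gamma$. Part (b) matches (10). Part (c), together with (b) at $\alpha=\gamma/(1+\gamma)$, matches (7) in the worst case over classes when $\gamma\ge1$.

Part (b) marks a difference from independent sampling, where some classes admit detectors using far fewer than $d$ reports [20], [21]. Once dependence of this strength is allowed, no class does.

## IV. Decoupling

### A. Comparison with Independent Reports

Attach to each report its index, so that it becomes the labeled point $(i,X_i)\in[M]\times X$. Let $N(B)$ count the labeled points in $B$, and put $\Lambda=\mathsf EN$. In this section $M$ can be any positive integer. For $w>0$ with $\gamma w<1$, define

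$$\ell=-\gamma^{-1}\log(1-\gamma w),\tag{11}$$

with $\ell=w$ if $\gamma=0$.

*Proposition 4.1:* Suppose the influence is at most $\gamma$. Let $H_I:X^I\to\{0,1\}$, $I\subseteq[M]$, be measurable and satisfy $H_I(x_I)\le H_J(x_J)$ whenever $J\subseteq I$. Then

$$\sum_Iw^{|I|}\,\mathsf EH_I(X_I)\le\sum_I\ell^{|I|}\int H_I\,\prod_{i\in I}d\mu_i.\tag{12}$$

*Proof:* Write the two sides as $\sum_ka_kw^k$ and $\sum_rb_r\ell^r$. Regard $H$ as a function of tuples of labeled points, equal to zero if a label repeats. Deleting points still cannot decrease $H$, and $\int H\,d\Lambda^r=r!\,b_r$.

By successive conditioning, $k!\,a_k$ is the iterated integral of $H(y_0,\dots,y_{k-1})$ against kernels $K_0,\dots,K_{k-1}$. On $\{i\}\times X$, the measure $K_j$ is the conditional law of $X_i$ given the $j$ earlier points if label $i$ is unused. It is zero if $i$ has been used. Choose versions for which (3) holds everywhere. Then

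$$K_j\le\Lambda+\rho_j,$$

where $\rho_j=(K_j-\Lambda)^+$ has total mass at most $\gamma j$.

Expand the resulting upper bound according to the set $J\subseteq\{0,\dots,k-1\}$ of steps at which $\Lambda$ is used. In the term for $J$, replace $H(y)$ by the larger value $H(y_J)$. Integrate from the last variable to the first, bounding the mass of each $\rho_j$ by $\gamma j$ as it is reached. At every stage the remaining integrand depends only on variables indexed by $J$. Therefore

$$k!\,a_k\le\sum_J|J|!\,b_{|J|}\prod_{j\notin J}\gamma j=\sum_r r!\,b_r\,[z^r]\prod_{j=0}^{k-1}(z+\gamma j).$$

Multiply by $w^k/k!$ and sum over $k$. All terms are nonnegative, and

$$\sum_{k\ge0}\frac{w^k}{k!}\prod_{j=0}^{k-1}(z+\gamma j)=e^{z\ell}$$

by the binomial series. The coefficient of $z^r$ on the right is $\ell^r/r!$, which proves (12). ■

### B. A Uniform Exponential Moment

*Proposition 4.2:* Suppose the influence is at most $\gamma$. Let $\mathcal B$ be a countable class of subsets of $[M]\times X$, of VC-dimension at most $d$, with $\Lambda(B)\le\lambda$ for all $B\in\mathcal B$. Then

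$$\mathsf E\sup_{B\in\mathcal B}(1+w)^{N(B)}\le\Gamma\Big(1+\frac{\lambda\ell}M\Big)^M,\qquad \Gamma=\Big[42\Big(1+\frac{M\ell}d\Big)\Big(1+\frac{\lambda\ell}d\Big)\Big]^d.\tag{13}$$

If $\mathcal B$ consists of one set, $\Gamma$ can be replaced by 1.

*Proof:* For a finite set $T$ of labeled points, let $H(T)=1$ if its labels are distinct and some member of $\mathcal B$ contains it. Let $B_T$ be the first such member in a fixed enumeration. By the binomial theorem and Proposition 4.1, the left side of (13) is at most

$$Z=\sum_r\frac{\ell^r}{r!}\int H\,d\Lambda^r.$$

For a single set $B$ with sections $B_i$, we have $Z=\prod_i(1+\ell\mu_i(B_i))$, and the AM-GM inequality finishes the proof.

In general, take $s,t>0$ and let $\Pi$ be a Poisson process of intensity $t\Lambda$, with points counted by multiplicity. For each fixed $T$ with $H(T)=1$, Jensen's inequality gives $\mathsf Ee^{-s(\Pi(B_T)-t\lambda)}\ge1$. The multivariate Mecke formula [22, Theorem 4.4] states that, for $g\ge0$,

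$$\mathsf E\sum_{T\subseteq\Pi}g(T,\Pi\setminus T)=\sum_r\frac{t^r}{r!}\int\mathsf Eg(\{y_1,\dots,y_r\},\Pi)\,d\Lambda^r.$$

Since $T\subseteq B_T$, these two facts give

$$Z\le\mathsf E\sum_{T\subseteq\Pi}H(T)\,(e^s\ell/t)^{|T|}\,e^{-s(\Pi(B_T)-t\lambda)}.$$

Group the terms by the trace $R=\Pi\cap B_T$. Suppose $R$ has $r_i$ points with label $i$, and put $x=|R|/t$. Its group contributes at most

$$e^{-st(x-\lambda)}\prod_i(1+e^s\ell r_i/t)\le e^{-st(x-\lambda)}(1+e^s\ell x/M)^M.$$

Choose

$$s=\frac d{d+\lambda\ell},\qquad t=\frac{e^s\ell}{s(1+e^s\ell\lambda/M)}.$$

The logarithm of the last bound is concave in $x$ and stationary at $x=\lambda$. Each group therefore contributes at most

$$(1+e^s\ell\lambda/M)^M\le(1+\ell\lambda/M)^Me^{\lambda\ell(e^s-1)}\le(1+\ell\lambda/M)^Me^{(e-1)d}.$$

By Sauer's lemma, the expected number of traces is at most

$$\sum_{k\le d}(tM)^k/k!\le e^d(1+tM/d)^d.$$

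Finally, $1+tM/d\le e(1+M\ell/d)(1+\lambda\ell/d)$ and $e^{e+1}<42$. ■

### C. Tilted Dobrushin Fields

Put $\gamma=\alpha/(1-\alpha)$, so that $\tau=1+7\gamma$. Let $\theta=3/(2\tau)$ and $w_0=e^\theta-1$. Call $F=\sum_if_i(X_i)$ *admissible* if $\operatorname{osc}f_i\le\theta$ for all $i$. The law *tilted by $F$* has density proportional to $e^F$ with respect to the original law.

*Proposition 4.3:* Under the row or the column condition, every admissible $F$ satisfies

$$\log\mathsf Ee^F\le\frac1\tau\sum_i\mathsf E\big(e^{\tau f_i(X_i)}-1\big).\tag{14}$$

Under the column condition, the tilted law also has influence at most some $\gamma'$ with $\gamma'w_0\le1/2$, and its marginals are at most $e^{3/2}\mu_i$.

*Proof:* For a positive weight $g$, let $\mu^g$ be $\mu$ reweighted by $g$ and normalized. Then

$$\mu^g(B)-\nu^g(B)=\frac{\int g\,(1_B-\nu^g(B))\,d(\mu-\nu)}{\int g\,d\mu}.$$

The integrand in the numerator has oscillation at most $\sup g$. Hence $\|\mu^g-\nu^g\|\le(\sup g/\inf g)\|\mu-\nu\|$. An admissible tilt thus preserves the assumed condition, with coefficient $\alpha'=\alpha(1+w_0)$.

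With $y=1/\tau$, we have $\gamma=(1-y)/(7y)$ and $w_0\le\frac32ye^y$. It follows that

$$\gamma w_0\le\tfrac3{14},\qquad \gamma w_0(1+w_0)\le\tfrac3{14}(1-y)e^{5y/2}\le\tfrac3{14}\cdot1.8.$$

So $\alpha'<1$, and

$$\gamma':=\frac{\alpha'}{1-\alpha'}=\frac{\gamma(1+w_0)}{1-\gamma w_0}$$

satisfies $1+\gamma'\le\tau$ and $\gamma'w_0\le1/2$.

We next claim that under any admissible tilt, bounded functions $g_i$ satisfy

$$\operatorname{Var}\sum_ig_i(X_i)\le\tau\sum_i\operatorname{Var}g_i(X_i).\tag{15}$$

On the direct sum of the spaces of centered square-integrable functions of the $X_i$, define $(Kg)_j=\sum_{i\ne j}\mathsf E[g_i\mid X_j]$. This operator is bounded and self-adjoint. By (4) for the tilted law, $\operatorname{osc}(Kg)_j\le\sum_iD_{ij}\operatorname{osc}g_i$. Under either condition this yields $\|K^kg\|_2=O(\gamma'^k)$ for bounded centered $g$. The spectral measure of $g$ is therefore supported in $[-\gamma',\gamma']$. The left side of (15) equals $\|g\|_2^2+\langle g,Kg\rangle$, so the claim follows.

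Now let $z_i=e^{\tau f_i(X_i)}-1$ and

$$\psi(s)=\log\mathsf E\prod_i(1+sz_i)^{1/\tau},\qquad0\le s\le1.$$

The corresponding tilts are admissible, because $v\mapsto\log(1-s+se^v)$ is 1-Lipschitz. With $g_i=z_i/(1+sz_i)$, inequality (15) gives

$$\psi''(s)=\tau^{-2}\operatorname{Var}_s\sum_ig_i-\tau^{-1}\sum_i\mathsf E_sg_i^2\le0.$$

Thus $\psi(1)\le\psi'(0)$, which is (14).

Under the column condition, the influence bound follows from (4). If $\Pr_s$ denotes the law tilted by $sF$ and $\mu_i(B)>0$, then

$$\frac d{ds}\log\Pr{}_s(X_i\in B)=\mathsf E_s[F\mid X_i\in B]-\mathsf E_sF\le\theta(1+\gamma')\le\tfrac32.$$

Integrating over $[0,1]$ bounds the marginals. ■

## V. Conclusion

The detectors of [1] keep exponential error bounds when the reports are dependent and not identically distributed. Table I lists the sample sizes for a change of size $\Delta$ in $\mathcal A$-distance and error level $\beta$.

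**TABLE I. Sample Size Comparison**

| Assumption | Order of $n$ | Optimality |
|---|---|---|
| i.i.d., from (1) | $(d\log(d/\Delta)+\log(1/\beta))/\Delta^2$ | not optimal |
| Influence $\gamma\ge1$ | $\gamma(d\log(1/\Delta)+\log(1/\beta))/\Delta^2$ | worst class, $d\ge18$ |
| Dobrushin, $\alpha\ge1/2$ | $(d+\log(1/\beta))/((1-\alpha)\Delta^2)$ | every class, $d\ge2$ |

Setting the threshold requires an upper bound on $\gamma$ or $\alpha$. We have not optimized the polynomial factors, or the dependence of the exponents in (9) on $\alpha$.

## Appendix

### A. Proof of Theorem 3.1

For $A\in\mathcal A$, let

$$B_A=\{(i,x):i\le n,\ x\in A\}\cup\{(i,x):i>n,\ x\notin A\}.$$

These sets form a class of VC-dimension at most $d$, and

$$N(B_A)=n\,(1+S_1(A)-S_2(A)).$$

Suppose a subclass has $\Lambda(B_A)\le2na$ with $0\le a\le1/2$. Let $b=a+z/2$ with $0<z\le1$. For $u>0$, take $\ell=e^u-1$ and $w=\int_0^\ell e^{-\gamma v}dv$, which satisfy (11). Proposition 4.2 and Markov's inequality give

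$$\Pr\{\sup N(B_A)\ge2nb\}\le\Gamma\,(1+a\ell)^{2n}(1+w)^{-2nb}.\tag{16}$$

Hoeffding's lemma gives $\log(1+a\ell)\le au+u^2/8$. Also, $(1+w)/(1+\ell)$ is the mean of $e^{-\gamma v}$ under the normalized sum of a unit mass at zero and Lebesgue measure on $[0,\ell]$. By Jensen's inequality,

$$\log(1+w)\ge u-\frac{\gamma\ell^2}{2(1+\ell)}=u-\gamma(\cosh u-1).$$

For $u\le2z$ we have $\cosh u-1\le\frac{u^2}2(1+0.4z^2)$. Moreover $2b\le1+z$ and $(1+z)(1+0.4z^2)\le1+2z$. The right side of (16) is therefore at most

$$\Gamma\exp\Big(-n\Big[zu-\frac{u^2}4\big(1+2\gamma(1+2z)\big)\Big]\Big).$$

The choice $u=2z/(1+2\gamma(1+2z))$ turns this into $\Gamma e^{-nh_\gamma(z)}$.

Under $\mathcal H_0$, use the whole class with $a=1/2$ and $z=\epsilon$. Here $\ell\le3.2u\le6.4\epsilon/\kappa$. With $y=n\epsilon/(\kappa d)$,

$$\Gamma\le[42(1+12.8y)(1+6.4y)]^d\le(7+63y)^{2d}.$$

Adding the same bound with the collections exchanged proves (5).

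For (6), fix $A$ with $\Delta'=|P_1(A)-P_2(A)|>\epsilon$. By symmetry assume $P_2(A)>P_1(A)$. Then $\Lambda(B_A)=n(1-\Delta')$, while a miss implies $N(B_A)\ge n(1-\epsilon)$. Use the one-set bound, with $\Gamma=1$ and $z=\Delta'-\epsilon$, and let $\Delta'$ approach $d_{\mathcal A}$. ■

### B. Proof of Theorem 3.2

For $A\subseteq X$, abbreviate $N([M]\times A)$ to $N(A)$, and likewise for $\Lambda$. We use Haussler's theorem [23]: for $0<\eta\le1$, the class $\mathcal A$ contains a net of at most $(C/\eta)^d$ sets such that every $A\in\mathcal A$ has a net member $A'$ with $\Lambda(A\triangle A')\le\eta M$.

*Part (a).* Fix $\sigma_i\in\{-1,0,1\}$ and put $W(A)=\sum_i\sigma_i(1_A(X_i)-\mu_i(A))$. We show that

$$\Pr\Big\{\sup_A|W(A)|>C\sqrt{\tau Mx}\Big\}\le e^{-x}\qquad(x\ge d).\tag{17}$$

We may assume $\tau x<M$. Let $J$ be the least integer with $2^{-J}M\le\tau x$. For $0\le j\le J$, let $A_j$ approximate $A$ in a net with $\eta=2^{-j}$, and set $A_{-1}=\emptyset$.

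If $|g_i|\le1$ and $\sum_i\mathsf Eg_i^2\le v$, then (14) gives

$$\log\mathsf E\exp\Big(t\sum_i(g_i-\mathsf Eg_i)\Big)\le\tau t^2v\qquad(|t|\le1/(2\tau)).\tag{18}$$

Hence the centered sum exceeds $2\sqrt{\tau vy}+2\tau y$ in absolute value with probability at most $2e^{-y}$.

There are at most $(C2^j)^{2d}$ increments $W(A_j)-W(A_{j-1})$, each with $v\le3\cdot2^{-j}M$. Take $y=C(j+1)x$ at level $j$ and sum over levels. Outside an event of probability $e^{-x}/2$,

$$\sup_A|W(A_J)|\le C\sqrt{\tau Mx}+C\tau x(J+1)^2.$$

It remains to control

$$|W(A)-W(A_J)|\le N(A\triangle A_J)+\tau x.$$

Under either condition, every index set $V$ satisfies $\sum_{i,j\in V}D_{ij}\le\gamma|V|$, where $\gamma=\alpha/(1-\alpha)$. At least half of the $j\in V$ thus have $\sum_{i\in V}D_{ij}\le2\gamma$. By (4), these indices form a group whose reports have influence at most $2\gamma$. Starting from $[M]$, remove such a group $J$ times, stopping if no index remains. At most $\tau x$ indices are left.

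For each group and each member $A'$ of the finest net, apply Proposition 4.2 to the sets $A\triangle A'$ with $A_J=A'$. They form a class of VC-dimension at most $d$. Take $\lambda=\tau x$ and $w=1/\tau$, so that $\ell\le2/\tau$. Since $M/\tau\le2^Jx$ and $x\ge d$, the right side of (13) is at most $e^{C(J+1)x}$.

Markov's inequality and a union bound over groups and net members now give, outside an event of probability $e^{-x}/2$,

$$\sup_AN(A\triangle A_J)\le C\tau x(J+1)^2.$$

Since $(J+1)^2\le C2^{J/2}\le C\sqrt{M/(\tau x)}$, this proves (17).

Taking $\sigma$ to be the indicator of one collection and integrating (17) gives the expectation bound. Taking $\sigma_i=\pm1$ according to the collection, with $x=cm\epsilon^2$, gives the false alarm bound in (8). That bound is trivial if $x<d$. For the miss bound, fix $A$ and apply (18) with $v=2n$ and $|t|=z/(4\tau)$, where $z=|P_1(A)-P_2(A)|-\epsilon>0$. Then optimize over $A$.

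*Part (b), false alarm.* Let $N_k(A)=nS_k(A)$, $U=N_1-N_2$ and $V=N_1+N_2$. Up to exchanging the collections, an alarm means that some $A$ has $U>0$ and $U^2/(2V)>n\epsilon^2/4$.

Let $L=\lceil\sqrt m\rceil$. Some $t\in\{1/L,2/L,\dots,1\}$ is within $1/L$ of $U/V$. For this $t$,

$$F_t(A):=\frac{tU(A)-t^2V(A)/2}\tau\ge\frac{m\epsilon^2}4-1.$$

Fix $t$ and a member $A'$ of a net of $\Lambda$-radius $\tau d$. The net has at most $[C(1+m/d)]^d$ members. The sum $F_t(A')$ is admissible, and under $\mathcal H_0$ inequality (14) gives

$$\log\mathsf Ee^{F_t(A')}\le2mP_1(A')\big(e^{-t^2/2}\cosh t-1\big)\le0.$$

For $A$ assigned to $A'$, we have $F_t(A)\le F_t(A')+\theta N(A\triangle A')$. Writing $\widetilde{\mathsf E}$ for expectation under the tilt by $F_t(A')$, and taking suprema over these $A$, we obtain

$$\mathsf E\sup_Ae^{F_t(A)}\le\widetilde{\mathsf E}\sup_A(1+w_0)^{N(A\triangle A')}.$$

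By Proposition 4.3, we may apply Proposition 4.2 to the tilted law with $\lambda=e^{3/2}\tau d$ and $\ell\le2w_0\le C/\tau$. The last expectation is thus at most $[C(1+m/d)]^d$.

Apply Markov's inequality and sum over the net, the values of $t$ and the two signs. This gives

$$P_F\le2eL\,[C(1+m/d)]^{2d}e^{-m\epsilon^2/4}.$$

As $L\le1+m\le2^d(1+m/d)$, the first bound in (9) follows.

*Part (b), miss.* Fix $A$ with $p_k=P_k(A)$, $p_1>p_2$, and relative distance $\phi>\epsilon$. Put

$$r=\frac{p_1-p_2}{p_1+p_2},\qquad s=\frac{r\epsilon}\phi,\qquad t=r-s,\qquad v=\mathsf EV=\frac{n\phi^2}{2r^2}.$$

A miss implies $U\le\epsilon\sqrt{nV/2}=s\sqrt{Vv}\le s(V+v)/2$. The sum $-t(U-sV/2)/\tau$ is admissible, so (14) and Markov's inequality give

$$\log P_M\le\frac v\tau\Big[\frac{ts}2+e^{ts/2+g(t)}-1\Big],\qquad g(u)=\log(\cosh u-r\sinh u).$$

For $0\le u\le r$ we have $g''=1-g'^2\le1$ and $g'(0)=-r$. Hence $g'(u)\le-(r-u)$, and so $g''(u)\le1-(r-u)^2$. Integrating twice and using $t\le r$,

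$$g(t)\le-rt+\frac{t^2}2-\Big(\frac{r^2t^2}2-\frac{rt^3}3+\frac{t^4}{12}\Big)\le-rt+\frac{t^2}2-\frac{r^2t^2}4.$$

Since $rt/2\le1/2$, it follows that

$$\frac{ts}2+g(t)\le-\frac{rt}2-\frac{r^2t^2}4\le\log\Big(1-\frac{rt}2\Big).$$

Therefore $\log P_M\le-vt^2/(2\tau)=-m(\phi-\epsilon)^2/4$. The case $p_2>p_1$ is symmetric. Let $\phi$ approach $\phi_{\mathcal A}$. ■

### C. Proof of Theorem 3.3

*Part (a).* We use two locations $x\in A$ and $x'\notin A$ for some $A\in\mathcal A$. (If $\mathcal A=\{\emptyset,X\}$, there are no alternatives and no testing problem.) Let $a=n(1+\Delta)/\gamma$ and draw $Y\sim\mathrm{Beta}(ap,a(1-p))$. If $\gamma=0$, set $Y=p$.

Given $Y$, draw $2n$ independent Bernoulli($Y$) bits. In collection 1, report $x$ for a one and $x'$ for a zero. In collection 2, do the reverse. Then $p=1/2$ satisfies $\mathcal H_0$, and $p=(1+\Delta)/2$ gives $d_{\mathcal A}=\Delta$. Reading $k$ bits moves the predictive probability by at most $kp/a$, so both laws have influence at most $\gamma$.

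Let $b=(1+\epsilon)/2$, and let $\Omega$ be the event that the bits sum to $\lfloor2nb\rfloor$. Given $\Omega$, the data have the same law under both hypotheses. Under at least one of them, the detector errs with conditional probability at least $1/2$.

Write $\mathrm{kl}$ for the binary relative entropy. For $\gamma>0$, Stirling's formula gives, for any $y$ between $p$ and $b$,

$$-\frac1n\log\Pr(\Omega)\le\frac{1+\Delta}\gamma\,\mathrm{kl}(p\|y)+2\,\mathrm{kl}(b\|y)+o(1).$$

On $[1/2,(1+\Delta)/2]$ we have $\mathrm{kl}(u\|y)\le2(u-y)^2/(1-\Delta^2)$. Minimizing over $y$ bounds the right side by

$$\frac{4(b-p)^2}{(1-\Delta)(1+2\gamma)}+o(1).$$

For $\gamma=0$, the same bound follows from $2\,\mathrm{kl}(b\|p)$. The two values of $p$ give the two stated exponents.

*A common reduction for (b) and (c).* Let $Q$ be a random distribution with mean $Q_0$. Draw collection 1 i.i.d. from $Q$, and independently draw collection 2 i.i.d. from $Q_0$. The unconditional law satisfies $\mathcal H_0$. Given $Q$, the reports are independent with $(P_1,P_2)=(Q,Q_0)$. If the unconditional law belongs to the family considered, averaging over $Q$ gives

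$$P_F^*+P_M^*\ge\Pr\{d_{\mathcal A}(Q,Q_0)\ge\Delta\}.\tag{19}$$

*Part (b).* Take $k$ points shattered by $\mathcal A$, where $2\le k\le d$. Let $Q$ be Dirichlet on these points with all parameters $a/k$, where $a=\max\{k,2(1-\alpha)n\}$. Collection 1 is a Pólya urn, so the row and column sums of $G$ are at most $n/(a+n)\le\alpha$. By shattering,

$$T:=d_{\mathcal A}(Q,Q_0)=\tfrac12\sum_j|Q_j-1/k|.$$

First take $k=d$. Each $Q_j$ has a log-concave density and variance $\sigma^2=(d-1)/(d^2(a+1))$. For log-concave laws the first absolute central moment is comparable to the standard deviation. Thus $\mathsf ET\ge cd\sigma$, while $\mathsf ET^2\le d^2\sigma^2$. The Paley-Zygmund inequality gives

$$\Pr\{T\ge c\sqrt{d/a}\}\ge c.$$

For small $\beta$, (19) therefore forces $a\ge cd/\Delta^2$.

Next take $k=2$. The density of $2Q_1-1$ is at least $c\sqrt a\,(1-y^2)^{a/2}$. Integrating over $[2\Delta,2\Delta+1/(2\sqrt a)]$ gives $\Pr\{T\ge\Delta\}\ge ce^{-8a\Delta^2}$. Now (19) forces $a\ge c\log(1/\beta)/\Delta^2$.

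For small $\Delta$, each of these lower bounds exceeds the corresponding $k$, so $a=2(1-\alpha)n$ in both cases. Combining them proves (b).

*Part (c).* Let $q=\lfloor1/(2\Delta)\rfloor$, which we may assume large. On a ground set of $q^3$ points, choose a list of $q^9$ independent uniform subsets of size $q^2$. With probability tending to one as $q\to\infty$, the list has the following two properties.

First, its VC-dimension is at most 18. A random member contains $j$ given points with probability at most $q^{-j}$. The probability that some 19 points are shattered is therefore at most

$$q^{57}\,q^{9\cdot2^{19}}\,q^{-19\cdot2^{18}}=o(1).$$

Second, let $\nu$ be uniform on the ground set. For a set $Y$, let $\nu_Y$ be the average of the uniform laws on the listed sets that avoid $Y$. Then

$$\|\nu_Y-\nu\|\le2q^{-2}\log q\qquad\text{whenever }|Y|\le q\log q.\tag{20}$$

To see this, fix $x\notin Y$. The number of listed sets that avoid $Y$ and contain $x$ is binomial, with a mean that is independent of $x$ and at least $q^6$. Its relative error exceeds $q^{-2}$ with probability at most $2e^{-q^2/3}$. There are only $e^{O(q\log^2q)}$ pairs $(Y,x)$. Thus all the $\nu_Y$ are within $O(q^{-2})$ of the uniform law off $Y$, which is within $q^{-2}\log q$ of $\nu$.

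Fix such a list. Choose a member $R$ uniformly, and sample uniformly from its complement. After $j$ observations with set of values $Y$, the posterior of $R$ is uniform on the members avoiding $Y$. The predictive law is therefore

$$\frac{q\nu-\nu_Y}{q-1}.$$

Its distance from the marginal law is

$$\frac{\|\nu_Y-\nu_\emptyset\|}{q-1}\le\frac j{(q-1)\,q\log q}.$$

For $1\le j\le q\log q$ this follows from (20), and for larger $j$ it is trivial.

Now take $k=\lfloor d/18\rfloor$ disjoint copies of the ground set, each of mass $1/k$, and choose $R$ independently in each. Let $Q$ be the resulting random distribution. Let $\mathcal A$ consist of the unions of one listed set from each copy. Its VC-dimension is at most $18k\le d$.

The posterior factors over the copies, so the unconditional law of the reports has influence at most

$$\frac n{k(q-1)\,q\log q}.$$

This is at most $\gamma$ when $n\le c\gamma d\log(1/\Delta)/\Delta^2$. The union $A$ of the chosen sets has $Q(A)=0$, while (20) gives $Q_0(A)\ge1/(2q)\ge\Delta$. The right side of (19) therefore equals one. ■
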